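# Limited-budget output consensus for descriptor multiagent systems with unknown switching topologies: solvability and rate limits of linear protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear time-varying consensus protocols for regular descriptor agents of any index. One prescribed energy gain must hold for every switching topology with measurable, degree-bounded weights, and output consensus must hold for every jointly connected one. Firstly, when protocol outputs may be exchanged, the problem is shown to be solvable on undirected topologies exactly when the observable dynamics are stabilizable and not exponentially unstable. Large directed networks need exactly one more rank condition. Then, protocols that use relative outputs alone are considered. Let there be $N\ge3$ strictly proper single-output agents whose only nondecaying observable mode is a controllable zero eigenvalue of multiplicity $\nu$. The supremum of the exponents $\beta$ for which the disagreement can be made $O(e^{-t^\beta})$ is proved to be $1/(2\nu-1)$ on undirected topologies and $1/(2\nu)$ on directed ones, whatever the budget. Finally, two examples are worked out.

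## I. Introduction

Consensus protocols drive a group of agents to a common output by means of local information. When the agents carry limited energy, the cost of a protocol should be certified before it runs. The future topology is usually unknown at that time, so the certificate should not depend on it.

Topologies may be fixed, switching connected or jointly connected. In the last case, consensus is known for marginally stable agents [2], for integrator chains [3], and for agents with eigenvalues in the closed left half-plane that exchange protocol states [4]. Mild exponential instability is allowed in [5] and [6], with designs that depend on the connectivity parameters. For fixed topologies, the low-gain method of [7] avoids any exchange of protocol states. On the other hand, no fixed relative state gains work for integrators of order three or more when the algebraic connectivity tends to zero [8]. These works do not bound the energy uniformly over the switching signals.

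Energy has mostly been studied in other settings. A controllable linear system can be brought to rest with arbitrarily little energy exactly when it has no eigenvalue with positive real part [9]. Minimum-energy consensus on fixed graphs is treated in [10] and [11]. For first-order averaging with reciprocal links, the total motion is finite under arbitrary switching [12], [13].

The closest work is that of Xi, Wang, Yang and Yang [1], who introduced limited-budget output consensus for descriptor agents. Their budget does not depend on the order or timing of the switches. Their conditions are only sufficient, and they use Laplacian eigenvalue bounds and exchanged protocol outputs. In the jointly connected case the agents must be impulse-free and Lyapunov stable, which excludes a double integrator. Three problems remain: (i) which agents admit a topology-independent budget; (ii) whether relative outputs alone can suffice without Lyapunov stability; (iii) what such a budget costs in convergence speed.

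This paper addresses these problems for linear protocols. Theorems 2 and 4 answer (i) when protocol outputs are exchanged. Theorem 1 removes the exchange when the Jordan blocks on the imaginary axis have a common size $\nu$. Theorems 3 and 5 give the main result. For $N\ge3$ strictly proper single-output agents whose only nondecaying observable mode is a controllable $\nu$-fold zero eigenvalue, the optimal exponent in the decay $e^{-t^\beta}$ without exchange is

$$\beta^*=\frac1{2\nu-1}\ \text{ (undirected)},\qquad \beta^*=\frac1{2\nu}\ \text{ (directed)}.$$

Thus, without exchange, a topology-independent budget rules out exponential convergence for such agents as soon as they are not Lyapunov stable.

The exponents can be guessed as follows. After a disconnection of length $t$, the outputs differ by $t^{\nu-1}$. Moving that far in time $\ell$ costs $t^{2\nu-2}\ell^{1-2\nu}$. An undirected topology can force one such move, and a directed one can force $t/\ell$ of them. In each case the budget limits the number $t/\ell$ of corrections to $t^{\beta^*}$.

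The difficulty is to approach these limits. Fast convergence needs frequently renewed estimates of output derivatives, and switching can amplify the error at each renewal. A recursive procedure below keeps the total amplification bounded. The resulting protocols assume a common clock and exact measurements, and their constants are not optimized.

## II. Problem description

Consider $N\ge2$ agents

$$E\dot x_m=Ax_m+Bu_m,\qquad y_m=Cx_m,\qquad m=1,\dots,N. \tag{1}$$

The pair $(E,A)$ is regular but need not be impulse-free, and initial states are consistent. The Weierstrass form [14] and the observable decomposition of its dynamic part give

$$\dot x_{om}=A_ox_{om}+B_ou_m,\qquad y_m=C_ox_{om}+\sum\nolimits_{d\ge0}D_du_m^{(d)}, \tag{2}$$

where $(A_o,C_o)$ is observable and the sum is finite. The agent is *strictly proper* if all $D_d$ vanish. We assume that $A_o$ is not Hurwitz, since otherwise no control is needed.

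Let $V$ be the span of the real and imaginary parts of the eigenvectors of $A_o$ for eigenvalues on the imaginary axis. Let $\nu$ be the largest size of a Jordan block at these eigenvalues. Three conditions will be used.

- **(I)** $(A_o,B_o)$ is stabilizable, and $A_o$ has no eigenvalue with positive real part.
- **(II)** $C_o$ is injective on $V$.
- **(III)** All Jordan blocks of $A_o$ on the imaginary axis have size $\nu$.

For a single-output agent satisfying (I), Condition (II) says that zero is the only eigenvalue on the imaginary axis. It then implies (III).

A *directed topology* is a family of measurable weights $w_{mj}(t)\ge0$ with $\sum_jw_{mj}(t)\le1$. Its Laplacian is $L(t)$. It is *undirected* if $w_{mj}=w_{jm}$. It is *jointly connected* if there are $T,\delta>0$ such that, for each $t$, the edges $j\to m$ with $\int_t^{t+T}w_{mj}\ge\delta$ contain a rooted spanning tree. The protocol knows neither $T$ nor $\delta$.

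A *protocol without exchange* has the form

$$\zeta_m=\sum_jw_{mj}(y_j-y_m),\qquad u_m(t)=(\mathcal K_m\zeta_m)(t)=K_m^0(t)\zeta_m(t)+\int_0^tK_m^1(t,s)\zeta_m(s)\,ds, \tag{3}$$

with measurable, locally bounded gains. This covers linear time-varying controllers of any order with zero initial state, with or without sampling and resets. Our constructions use the same gains at all agents.

In a *protocol with exchange*, as in [1], agent $m$ also generates a signal $\eta_m$ and receives $\sum_jw_{mj}(\eta_j-\eta_m)$. Both $u_m$ and $\eta_m$ depend on the two received signals as in (3), and $\eta_m$ has no direct term.

**Definition 1.** A protocol *meets the budget* $\varepsilon>0$ on a class of topologies if, for every topology in the class and every initial state, the closed loop has a unique solution without impulses and

$$J_e=\sum_m\int_0^\infty|u_m|^2dt\le\varepsilon\sum_m|x_{om}(0)-\bar x_o(0)|^2, \tag{4}$$

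where $\bar x_o$ is the average state. System (1) is *limited-budget output consensualizable* on the class if, for each $\varepsilon>0$, some protocol meets the budget and gives $y_m-y_j\to0$ on all jointly connected topologies of the class.

A given energy $J_e^*$ is respected on a bounded set of initial disagreements by taking $\varepsilon$ small. By causality, it is equivalent to require (4) only for jointly connected topologies.

**Definition 2.** A protocol has *exponent* $\beta>0$ if $y_m(t)-y_j(t)=O(e^{-t^\beta})$ for all $m,j$, all initial states and all jointly connected topologies of the class. The *optimal exponent* $\beta^*$ is the supremum of the exponents of protocols without exchange that meet the budget.

## III. Problem transformation

Condition (I) is assumed throughout this section. The design problem is first turned into an iteration on polynomials. The rate limit is then turned into a counting problem.

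### A. Polynomial coordinates

On the spectral subspace $X_0$ of the imaginary eigenvalues, write $A_o=S+Z$, with $S$ semisimple, $Z$ nilpotent and $SZ=ZS$. Then $e^{St}$ is bounded on $\mathbb R$ and $V=\ker Z$. Choose real chains $b_{a,d}$, $0\le d<\nu_a$, with $Zb_{a,0}=0$ and $Zb_{a,d}=b_{a,d-1}$. The vectors $b_{a,0}$ give coordinates on $V$.

Let $\mathcal P$ be the space of $V$-valued polynomials $p=(p_a)$ with $\deg p_a<\nu_a$. The free motions in $X_0$ are exactly

$$\xi[p](t)=e^{St}\sum_{a,d}p_a^{(d)}(t)b_{a,d},\qquad p\in\mathcal P.$$

Put $\Gamma(t)=C_oe^{St}|_V$. The output of $\xi[p]$ is $\Gamma(t)p(t)$ plus a combination of $p',p'',\dots$ with bounded coefficients.

To *interpolate* $\nu$ equally spaced samples means to fit component $a$ to the latest $\nu_a$ of them. This operation reproduces every element of $\mathcal P$. We freely use the equivalence of norms on polynomials of degree less than $\nu$, rescaled to the interval at hand. By Lagrange's formula, it also holds for polynomials with values in a seminormed space.

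The notation $\lesssim$ hides constants independent of time, topology and initial state.

**Lemma 1.** Let $\Delta\in\mathcal P$, and let $\mathcal I$ be an interval of length $\ell\ge1$. There is a smooth input, supported inside $\mathcal I$ and linear in $\Delta$, whose zero-state response in (2) equals $\xi[\Delta]$ after $\mathcal I$. On $\mathcal I$, this input and its output satisfy

$$|u|\lesssim\sum_a\ell^{-\nu_a}\sup_{\mathcal I}|\Delta_a|,\qquad |y|\lesssim\sup_{\mathcal I}|\Delta|.$$

*Proof:* Since $X_0$ lies in the controllable subspace, the Bézout identity gives polynomial matrices $X,U$ such that $(sI-A_o)X(s)-B_oU(s)$ is the inclusion of $X_0$. Let $\chi$ be a fixed smooth transition from 0 to 1, rescaled to lie inside $\mathcal I$. Put $z=\xi[\chi\Delta]$, using the formula above. Then

$$f=\dot z-A_oz=e^{St}\sum_a(\chi\Delta_a)^{(\nu_a)}b_{a,\nu_a-1}$$

is supported inside $\mathcal I$. This function and each of its derivatives are $\lesssim\sum_a\ell^{-\nu_a}\sup_{\mathcal I}|\Delta_a|$. The pair $u=-U(d/dt)f$, $x_o=z-X(d/dt)f$ solves (2) and has the stated properties. ∎

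Only these smooth inputs will be applied, so switching never excites an impulse. The stable free response of (2) is set to zero until the proof of Theorem 1.

### B. Steps

A *step* is an interval $[t,t+2\ell]$, with $\ell\ge1$, in which each agent has a *current polynomial* $q_m\in\mathcal P$. In the first half, the agent is steered onto $\xi[q_m]$ by Lemma 1. In the second half its input is zero. In an *active* step it computes

$$v_m=\frac1\ell\int_{t+\ell}^{t+2\ell}F(s)\zeta_m(s)\,ds$$

and then adds the constant $v_m$ to $q_m$. In an *idle* step nothing is added.

Three designs are used, each with a norm on stacked vectors. Here $\Gamma^+$ is the pseudoinverse, which is a bounded left inverse under (II).

| Design | Topologies | Extra condition | $F$ | Norm $\Vert z\Vert$ |
|---|---|---|---|---|
| U | undirected | none | $\Gamma^T/(2\sup\lvert\Gamma\rvert^2)$ | Euclidean |
| U⁺ | undirected | (II) | $\Gamma^+/N$ | Euclidean |
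| D | directed | (II) | $\Gamma^+/2$ | $\max_m\lvert z_m\rvert$ |

The disagreement seminorm is $[z]=\min_c\|z-\mathbf 1\otimes c\|$. Suprema over an interval are written $\|p\|_{\mathcal I}$ and $[p]_{\mathcal I}$. In Subsections B–D, the constants hidden in $\lesssim$ depend on $N$ only in design U⁺.

Since $\|(L\otimes I)z\|\le2[z]$, an active step satisfies

$$v=(\Phi-I)q(t)+\tilde v,\qquad \Phi=I-\frac1\ell\int_{t+\ell}^{t+2\ell}L\otimes F\Gamma\,ds,\qquad \|\tilde v\|\lesssim\int_t^{t+2\ell}[q']\,ds. \tag{5}$$

The next lemma collects standard averaging arguments. See [15] for the directed case of (b), and [12], [13] for the idea of (c).

**Lemma 2.**

(a) Every $\Phi$ is nonexpansive in $\|\cdot\|$ and in $[\cdot]$.

(b) For a jointly connected topology there is $\rho\in[1/2,1)$ such that $[\Phi_n\cdots\Phi_1z]\le2\rho^n[z]$ for any $n$ active steps with $\ell\ge T$.

(c) In design U⁺, let $z_{n+1}=\Phi_nz_n+f_n$, where $\Phi_n=I$ is also allowed. Then $\sum_n\|\Phi_nz_n-z_n\|\lesssim[z_0]+\sum_n[f_n]$.

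*Proof:* In designs U and U⁺, $\Phi$ is symmetric and $0\le\Phi\le I$. In design D it acts as a stochastic matrix with diagonal at least $1/2$. It always fixes consensus vectors. This proves (a).

For (b), it suffices to show that a fixed number of steps halves $[\cdot]$. In design U, for $z\ne0$ in $V$, the function $\Gamma(s)z$ is analytic and, by observability, not identically zero. Hence $\int_0^Tw|\Gamma z|^2ds$ is positive whenever $0\le w\le1$, $\int_0^Tw\ge\delta$ and $|z|=1$. By weak-* compactness it has a positive minimum. Since $\Gamma(t+s)=\Gamma(s)e^{St}$, a uniform lower bound holds on all windows of length $T$.

An interval of length $\ell\ge T$ contains at least $\ell/(2T)$ disjoint windows. Summing over their spanning trees gives $z^T(I-\Phi)z\ge c[z]^2$ for stacked $z$, with $c>0$ depending on the topology. Design U⁺ is treated in the same way, with $F\Gamma=I/N$.

In design D, one of the finitely many rooted trees occurs in a fixed fraction of the windows. So each $\Phi$ has a rooted spanning tree with entries at least some $c\in(0,1/2]$. Among $N^2$ factors, some root occurs at least $N$ times. The set reached from this root never shrinks, and it grows at each occurrence until it contains all agents. The product therefore has a column with entries at least $c^{N^2}$, and it contracts $[\cdot]$ by the factor $1-c^{N^2}$.

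For (c), put $\Psi(z)=\sum_{m<j}|z_m-z_j|$, which is equivalent to $[z]$. Replacing $z_m,z_j$ by their mean lowers $\Psi$ by at least $|z_m-z_j|$. The matrix $\Phi$ is a convex combination of these averagings, with coefficients $2\bar w_{mj}/N$, and of the identity. Here $\bar w$ denotes the time-averaged weights. Convexity gives

$$\Psi(\Phi z)+\sum_m|(\Phi z-z)_m|\le\Psi(z),$$

and (c) follows by telescoping. ∎

### C. A recursive procedure

Fix integers $R\ge1$ and $G\ge2$. The procedure $\mathcal A_k(p)$ starts with $p$ current, lasts $M_k=R(2G\nu R)^k$ steps, and returns a *sample* in $V$ at each agent.

The procedure $\mathcal A_0(p)$ makes $R$ idle steps and returns the value of $p$ at the final time.

For $k\ge1$, the interval of $\mathcal A_k(p)$ is cut into $\nu R$ equal cells $[s_{i-1},s_i]$. Extend the grid backward and set $Y_i=p(s_i)$ for $1-\nu\le i\le0$. In cell $i$, each agent does the following.

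1. It makes $(2G-2)M_{k-1}$ idle steps with $p$ current, ending at a time $a_i$.
2. It interpolates $Y_{i-\nu},\dots,Y_{i-1}$ and adds a constant, creating a polynomial $q$ with $q(a_i)=p(a_i)$.
3. It makes $M_{k-1}$ active steps with $q$ current.
4. It runs $\mathcal A_{k-1}(q)$, calls the result $Y_i$, and discards $q$.

The procedure returns $Y_{\nu R}$. The derivatives obtained from recent samples are thus used during only a fraction $1/G$ of a cell.

In the variant *with retention*, each increment $v_m$ is added to the input polynomial of every unfinished call as well as to the current polynomial, once to each. Retention is used only in design U⁺, or in design U when $\nu=1$.

An agent does not know $p_m$, and does not need to. All operations are linear. If all increments were zero, every polynomial would equal $p_m$ and every sample would be a value of $p_m$. The differences from $p_m$ are therefore linear functions of the agent's own increments. Only these differences are stored, and they suffice for steering.

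Let $e(t)$ be the stacked value at time $t$ of the current polynomials. Let $\Delta_n$ be the change of the current polynomial between steps $n-1$ and $n$, and let $\|\Delta_n\|$ be its supremum over step $n$.

**Lemma 3.** Fix $\bar k$. There is $G$ such that, for $k\le\bar k$, every run of $\mathcal A_k(p)$ on an interval $\mathcal I$ has the following properties, uniformly in $R$ and $\ell$. On the right-hand sides, $p$ is the input as it was at the start.

(a) $\|e\|_{\mathcal I}\lesssim\|p\|_{\mathcal I}$.

(b) $\sum_n\|\Delta_n\|^2\lesssim M_k\|p\|_{\mathcal I}^2$. With retention, the factor $M_k$ can be omitted.

(c) If the topology is jointly connected and $\ell\ge T$, the returned sample satisfies $[Y]\lesssim\rho^{R^k}[p]_{\mathcal I}$.

*Proof:* Let $|\cdot|_*$ denote either $\|\cdot\|$ or $[\cdot]$, and let $B_0=\sup_{\mathcal I}|p|_*$ for the input $p$. The constants in this proof do not depend on $G$.

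For a polynomial $q$ created in cell $i$, let $\sigma(q)$ be the integral of $|q'|_*$ over its lifetime $[a_i,s_i]$. Increments do not change $q'$, and the lifetime is $1/G$ of the sample spacing. Hence

$$\sigma(q)\lesssim\frac1G\sum_{d=1}^{\nu-1}|Y_{i-d}-Y_{i-d-1}|_*. \tag{6}$$

We first show that, for large $G$, the values used in operation 2 satisfy

$$|p(a_i)|_*\lesssim B_0. \tag{7}$$

Without retention, $p$ never changes and (7) is clear. With retention and $\nu=1$, all existing polynomials equal one constant vector, which each active step multiplies by $\Phi$. Then (7) holds, and (b) follows from $\|\Phi z-z\|^2\le\|z\|^2-\|\Phi z\|^2$.

Now consider retention in design U⁺. Let $\sigma_0=\int_{\mathcal I}|p'|_*\lesssim B_0$. Let $\Sigma$ be the sum of $\sigma(q)$ over all polynomials created during the run, at all depths.

Apart from the increments, $e$ changes in two ways. It moves along the current polynomial, by at most $\sigma_0+\Sigma$ in total. It also jumps when some $q$ is discarded and its parent $\hat q$ becomes current. The two agreed when $q$ was created and have since received the same increments. So the jump is the integral of $\hat q'-q'$ over the lifetime of $q$. Children of one parent have disjoint lifetimes, so these jumps total at most $\sigma_0+2\Sigma$.

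By (5), the values of $e$ at the starts of the steps obey the recursion of Lemma 2(c), with $\sum|f_n|_*\lesssim\sigma_0+\Sigma$. The total variation of $e$ therefore satisfies

$$\operatorname{Var}e\lesssim B_0+\Sigma. \tag{8}$$

In each call, the samples $Y_0,Y_1,\dots$ are one-sided limits of $e$ at increasing times. Calls of the same depth occupy disjoint intervals. Differences between samples with nonpositive indices are bounded by a constant times the integral of the derivative of that call's input. Summing (6) thus gives

$$\Sigma\lesssim G^{-1}(\operatorname{Var}e+\sigma_0+\Sigma). \tag{9}$$

For large $G$, (8) and (9) yield $\operatorname{Var}e\lesssim B_0$. This proves (7), because $p(a_i)=e(a_i)$. Also, $\|\Delta_n\|$ is at most a constant times the variation of $e$ over steps $n-1$ and $n$. Hence $\sum\|\Delta_n\|\lesssim\|p\|_{\mathcal I}$, which proves (b) with retention.

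Next we show by induction that the returned sample obeys

$$|Y|_*\le c_k\rho^{R^k}B_0. \tag{10}$$

Here $\rho=1$ for the norm, and $\rho$ is given by Lemma 2(b) for the seminorm. For $k=0$, take $c_0=2$.

Let $k\ge1$. By (5) and Lemma 2, the polynomial passed to $\mathcal A_{k-1}$ in cell $i$ is bounded on the interval of that call by

$$2\rho^{M_{k-1}}|p(a_i)|_*+c\,\sigma(q).$$

Use (6), (7), the inequality $M_{k-1}\ge R^k$ and the induction hypothesis. If $G$ is large compared with $c_{k-1}$, then

$$|Y_i|_*\le c'\rho^{R^k}B_0+\tfrac12\rho^{R^{k-1}}\max_{1\le d\le\nu}|Y_{i-d}|_*.$$

Since $|Y_i|_*\lesssim B_0$ for $i\le0$, iteration gives

$$|Y_i|_*\lesssim\big(\rho^{R^k}+\rho^{R^{k-1}\lceil i/\nu\rceil}\big)B_0.$$

Taking $i=\nu R$ proves (10), and hence (c). The constants $c_k$ depend on neither $\rho$ nor $G$, so one choice of $G$ serves all topologies.

The case $\rho=1$ shows that all samples and all $\sigma(q)$ are $\lesssim\|p\|_{\mathcal I}$. By (5) and (7), the same bound holds for $e$ during operations 1 and 3, and for the input of each inner call. Induction gives (a). Finally, $\|\Delta_n\|\lesssim\|e\|_{\mathcal I}$, which gives (b) without retention. ∎

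### D. The protocols

**Theorem 1.** Suppose (I), fix one of the three designs with its extra condition, and let $\varepsilon>0$. In each case below there is a protocol such that, on all topologies of the design,

$$\int_0^\infty\|u\|^2dt\le\varepsilon[x_o(0)]^2. \tag{11}$$

(a) If (III) holds, the protocol uses no exchange and has any prescribed exponent $\beta<1/(2\nu)$. In design U⁺, or in design U with $\nu=1$, any $\beta<1/(2\nu-1)$ can be prescribed.

(b) Without (III), the protocol uses exchange and achieves output consensus on all jointly connected topologies of the design.

In designs U and D, the protocol does not depend on $N$.

*Proof:* (a) Let $\mu=2\nu-1$ with retention and $\mu=2\nu$ without it. Choose $\theta<1/\mu$ and $\bar k$ with $\beta<\theta\bar k/(\bar k+1)$, and fix $G$ by Lemma 3. For $h\ge0$, set

$$\tau_h=\Theta^h\tau_0,\qquad R_h=\lceil\tau_h^{\theta/(\bar k+1)}\rceil,\qquad 2\ell_hM_{\bar k}=\tau_h,$$

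where $M_{\bar k}$ is computed with $R=R_h$. The numbers $\Theta\ge\nu+2$ and $\tau_0$ will be large. Thus $M_{\bar k}\asymp\tau_h^\theta$ and $\ell_h\asymp\tau_h^{1-\theta}$.

Inputs are zero before $\tau_0$. Let $p^h$ describe the motions at time $\tau_h$. On $[\tau_h,(\nu+1)\tau_h]$, the agents run $\mathcal A_{\bar k}$ a total of $\nu$ times, each time from a fresh copy of $p^h$. They interpolate the $\nu$ returned samples to obtain $p^{h+1}$. They steer onto it in time $\ell_h$ and rest until $\tau_{h+1}$. This is a protocol of the form (3).

The stable free response changes each increment by $\lesssim e^{-2\alpha\tau_h}\|x_o(0)\|$, for some $\alpha>0$. This period contains $O(\tau_h^\theta)$ linear operations. Each multiplies the size of the stored data by at most a fixed power of $\tau_h$. As $\theta<1$, the total effect is at most $e^{-\alpha\tau_h}\|x_o(0)\|$ when $\tau_0$ is large. It is added by superposition to the estimates below.

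Put $B_h=\tau_h^{1-\nu}\|p^h\|_{[0,\tau_h]}+\|x_o(0)\|$. Then $B_0\lesssim\|x_o(0)\|$. Lemma 3(a) and the bound $\|p\|_{[0,\Theta\tau]}\lesssim\Theta^{\nu-1}\|p\|_{[0,\tau]}$ give $B_{h+1}\le c_*B_h$, with $c_*$ independent of $\Theta$ and $\tau_0$.

The changes of polynomial between runs, and the final change, are $\lesssim\tau_h^{\nu-1}B_h$. By (III), Lemma 1 and Lemma 3(b),

$$\int_{\tau_h}^{\tau_{h+1}}\|u\|^2dt\lesssim\ell_h^{1-2\nu}M_{\bar k}^{\,\mu-2\nu+1}\tau_h^{2\nu-2}B_h^2\lesssim c_*^{2h}\tau_h^{\mu\theta-1}\|x_o(0)\|^2.$$

Choose $\Theta$ with $\Theta^{1-\mu\theta}\ge2c_*^2$, and then take $\tau_0$ large. The sum over $h$ is at most $\varepsilon\|x_o(0)\|^2$. Subtracting a common initial state does not change the inputs, so (11) follows.

On a jointly connected topology, Lemma 3(c) applies for large $h$. The numbers $B_h$ grow at most polynomially in $\tau_h$. Hence

$$[p^{h+1}]_{[0,\tau_{h+1}]}=O\big(e^{-\tau_h^{\beta'}}\big)\quad\text{for }\beta<\beta'<\theta\bar k/(\bar k+1).$$

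Subtract the motion $\xi[p_1^{h+1}]$ from all agents. Lemmas 1 and 3(a) then give the same order for all output differences on $[\tau_{h+1},\tau_{h+2}]$. There $t\le\Theta^2\tau_h$, so the protocol has exponent $\beta$.

(b) Take $\bar k=1$, $\theta=1/2$, no retention, and $\tau_{h+1}=\tau_h^{6\nu}$. The agents now simulate the runs with zero input. Agent $m$ sends $\eta_m=C_o\xi[q_m-p_m^h]$ and uses $\zeta_m+\sum_jw_{mj}(\eta_j-\eta_m)$ in place of $\zeta_m$. This produces the same $p^{h+1}$. The agent then steers onto it over the whole interval $[(\nu+1)\tau_h,\tau_{h+1}]$.

For large $\tau_0$, period $h$ multiplies $\|p^h\|_{[0,1]}+\|x_o(0)\|$ by at most $\tau_h^\nu$. So $\Delta=p^{h+1}-p^h$ satisfies $\|\Delta\|_{[0,1]}\lesssim\tau_h^{2\nu}\|x_o(0)\|$. Since $\deg\Delta_a<\nu_a$, Lemma 1 gives $\|u\|\lesssim\tau_{h+1}^{-1}\|\Delta\|_{[0,1]}$. The energy of the period is thus $\lesssim\tau_h^{-2\nu}\|x_o(0)\|^2$, and (11) follows as before.

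Under joint connectivity, Lemma 3(c) bounds the output differences on $[\tau_{h+1},\tau_{h+2}]$ by a fixed power of $\tau_h$ times $\rho^{R_h}+e^{-\alpha\tau_h}$. This tends to zero. ∎

### E. A criterion for slow convergence

Let the agents be strictly proper with a single output, and put $g(t)=C_oe^{A_ot}B_o$. Since $|g(t)|\lesssim(1+t)^{\nu-1}$, an input that vanishes before time $a$ satisfies

$$|(g*u)(a+s)|\lesssim s^{1/2}(1+s)^{\nu-1}\|u\|_{L^2}. \tag{12}$$

Let $\mathrm i\omega$ be an eigenvalue with a Jordan block of size $\nu$. By observability, $f(t)\cos\omega t$ and $f(t)\sin\omega t$ are free outputs for every polynomial $f$ of degree less than $\nu$.

For a protocol (3), define $H_m\zeta=g*\mathcal K_m\zeta$ and $\hat H_m=H_m(I+H_m)^{-1}$. Both are Volterra operators with locally bounded scalar kernels. For such an operator $P$, let $|P|_{\mathcal I}$ be its supremum-norm gain from inputs supported on $\mathcal I$ to outputs on $\mathcal I$.

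Say that $P$ has *order at most* $b>0$ if there is $c$ such that, for all large $t$:

- $|P|_{[0,t]}\le t^c$;
- $[0,t]$ splits into at most $ct^b$ intervals $\mathcal I$ with $|P|_{\mathcal I}\le1/8$.

**Lemma 4.** Suppose that all $H_m$, or all $\hat H_m$, have order at most $b$. Let $\beta>b$, and let $L$ be the Laplacian of any constant topology. There is an initial state such that, for almost every $\lambda\in(0,1]$, the topology $\lambda L$ fails to give $y_1-y_2=O(e^{-t^\beta})$.

*Proof:* Let the free output $y^0$ be $\cos\omega t$ at agent 1 and zero elsewhere. With $H=\operatorname{diag}(H_m)$ and $\hat H=\operatorname{diag}(\hat H_m)$, the closed loop has the equivalent forms

$$y=y^0-\lambda HLy,\qquad y=(I-\hat H)y^0+\hat H(I-\lambda L)y.$$

The Volterra series shows that $f_t(\lambda)=y_1(t)-y_2(t)$ is entire in $\lambda$.

For $|\lambda|\le2$, the matrices $\lambda L$ and $I-\lambda L$ have maximum-norm gain at most 5. Take a common refinement of the $N$ partitions. On each of its intervals, the loop gain in the appropriate equation is at most $5/8$. Crossing one interval therefore multiplies $1+\sup|y|$ by at most a fixed power of $t$. Consequently

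$$\log|f_t(\lambda)|\le ct^b\log t\qquad(|\lambda|\le2).$$

If the conclusion failed, there would be a compact set $\Lambda\subset(0,1]$ of positive measure and a constant $c_1$ with $\log|f_t|\le c_1-t^\beta$ on $\Lambda$ for all $t$. Such a set is nonpolar. It therefore has harmonic measure $\vartheta>0$ at zero in the domain $\{|\lambda|<2\}\setminus\Lambda$.

The two-constant theorem [16, Sec. 4.3] bounds $\log|f_t(0)|$ by $\vartheta$ times its bound on $\Lambda$ plus $1-\vartheta$ times its bound on the disc. Thus

$$\log|f_t(0)|\le\vartheta(c_1-t^\beta)+ct^b\log t\to-\infty.$$

This contradicts $f_t(0)=\cos\omega t$. ∎

## IV. Undirected communication topology cases

This section gives the solvability condition and the rate results for undirected topologies.

**Theorem 2.** System (1) is limited-budget output consensualizable with exchange on undirected topologies if and only if (I) holds. The protocol can be chosen independently of $N$, and the outputs then approach the average of the free outputs.

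*Proof:* Sufficiency is Theorem 1(b) in design U. The received signals sum to zero over the agents, and all agents use the same linear map. Hence $\sum_mu_m=0$, which gives the last statement.

For necessity, take a topology that is empty until $t_1$ and complete afterwards. It is jointly connected, and all inputs vanish before $t_1$. Let $x,u,y$ be the differences of the variables in (2) between agents 1 and 2.

By observability there is a smooth matrix function $\varphi$, supported in $(0,1)$, with $\int\varphi(s)C_oe^{A_os}ds=I$. Integration by parts gives a bounded $\psi$ such that

$$\int_0^1\varphi(s)y(t+s)\,ds=x(t)+\int_0^1\psi(s)u(t+s)\,ds.$$

Thus $y\to0$ and $u\in L^2$ imply $x\to0$. If $\pi^*A_o=s_0\pi^*$ with $\pi\ne0$ and $\operatorname{Re}s_0\ge0$, it follows that

$$\pi^*x(0)=-\int_{t_1}^\infty e^{-s_0t}\pi^*B_ou\,dt.$$

Choose $x(0)$ so that the left side is nonzero. Then $\pi^*B_o\ne0$, which proves stabilizability. If $\operatorname{Re}s_0>0$, then (4) makes the right side tend to zero as $t_1\to\infty$, a contradiction. ∎

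**Theorem 3.** Suppose (I), and consider protocols without exchange that meet a given budget $\varepsilon>0$ on undirected topologies.

(a) Under (III), every exponent below $1/(2\nu)$ is attained by a protocol independent of $N$. If also (II) holds or $\nu=1$, every exponent below $1/(2\nu-1)$ is attained by a protocol that may depend on $N$.

(b) Let the agents be strictly proper with a single output, and let $N\ge5$. Then no exponent above $1/(2\nu-1)$ is attained. Under (II), $N\ge3$ suffices.

In particular, $\beta^*=1/(2\nu-1)$ for $N\ge3$ strictly proper single-output agents satisfying (I) and (II).

*Proof:* Part (a) is Theorem 1(a) in designs U and U⁺. For (b), we show that each $H_m$ has order at most $1/(2\nu-1)$.

Fix $m$. Give four other agents, called helpers, the free outputs

$$\pm5(1+t)^{\nu-1}\cos\omega t,\qquad \pm5(1+t)^{\nu-1}\sin\omega t.$$

Under (II) we have $\omega=0$, and two helpers suffice. All remaining agents start at zero.

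Fix $a\ge0$ and a small $c_0\in(0,1)$. Put

$$W=(1+a)^{\nu-1},\qquad \mathcal I=\big[a,\;a+c_0(1+a)^{(2\nu-2)/(2\nu-1)}\big].$$

Let $r$ be any measurable signal supported on $\mathcal I$ with $|r|\le W$. Whenever $r(t)\ne0$, let $j(t)$ be the first helper whose free output has the sign of $r(t)$ and modulus at least $3W$. Prescribe $\zeta_m=r$ and $\zeta_{j(t)}=-r$, with all other measurements zero. Compute the outputs from (2) and (3) in open loop.

As long as every output is within $W$ of its free value, the single symmetric weight

$$w_{mj(t)}=w_{j(t)m}=\frac{r(t)}{y_{j(t)}(t)-y_m(t)}$$

lies in $[0,1]$ and produces exactly the prescribed measurements. Use this weight until a deviation first reaches $W$, or until $\mathcal I$ ends. Use no edges at other times.

This is an admissible topology, so (4) bounds every $\|u_j\|_{L^2}$ by a constant independent of $a$ and $r$. By (12), the deviations up to the stopping time are $\lesssim c_0^{1/2}W$. For small $c_0$ they are at most $W/8$, so the construction continues to the end of $\mathcal I$. Therefore

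$$|H_m|_{\mathcal I}\le1/8,\qquad \|\mathcal K_mr\|_{L^2}\lesssim1.$$

The interval $[0,t]$ is covered by $O(t^{1/(2\nu-1)})$ consecutive intervals of this form. Splitting an input among them and applying (12) also bounds $|H_m|_{[0,t]}$ by a power of $t$. Lemma 4 completes the proof. ∎

By Lemma 4, the slow convergence already occurs on almost every scaling of every constant graph. A finite-dimensional time-invariant protocol that reaches consensus on a constant graph does so exponentially. Hence, in the setting of (b), such a protocol cannot solve the problem unless $\nu=1$. The Lyapunov stability assumed in [1] is therefore necessary for time-invariant designs once the exchange is removed.

## V. Directed communication topology cases

Directed topologies restrict the class of agents and lower the exponent.

**Theorem 4.** Under (I) and (II), system (1) is limited-budget output consensualizable with exchange on directed topologies. Condition (I) is always necessary. Condition (II) is necessary when $N\ge2\dim V$.

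*Proof:* Sufficiency is Theorem 1(b) in design D, with $\varepsilon/N$ in place of $\varepsilon$. Necessity of (I) follows from Theorem 2.

Suppose $C_ov=0$ for some nonzero $v\in V$. Choose a basis $z_a=e^{-St_a}v$, $a=1,\dots,d$, of the span of the orbit of $v$. Start $2d$ agents, labeled $\pm a$, at $\pm z_a$. For each $a$, write

$$z_a-e^{-St}v=\sum_bc_{ab}(t)z_b.$$

Whenever $\max_b|c_{ab}(t)|\le1/(2d)$, give agents $a$ and $-a$ the weights

$$w_{a,\pm b}=w_{-a,\mp b}=\frac1{2d}\pm\frac{c_{ab}(t)}2.$$

At other times give them zero weights. Self-weights have no effect and may be deleted. Any further agent starts at zero and assigns weight $1/(2d)$ to each of these $2d$ agents.

Along the free motion, agent $a$ measures either zero or

$$C_oe^{St}\Big(\sum_bc_{ab}z_b-z_a\Big)=-C_ov=0.$$

By symmetry, the other measurements vanish too. So the free motion is the closed-loop motion.

The functions $c_{ab}$ are jointly almost periodic and vanish at $t_a$. Hence, in every sufficiently long window, the weights of agents $\pm a$ are at least $1/(4d)$ on an interval of fixed length. The topology is thus jointly connected. However, $y_a-y_{-a}=2C_oe^{St}z_a$ is almost periodic and, by observability, not identically zero. It does not tend to zero. ∎

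**Theorem 5.** Suppose (I)–(III), and consider protocols without exchange that meet a given budget $\varepsilon>0$ on directed topologies.

(a) Every exponent below $1/(2\nu)$ is attained.

(b) If the agents are strictly proper with a single output and $N\ge3$, no exponent above $1/(2\nu)$ is attained. Thus $\beta^*=1/(2\nu)$.

*Proof:* Part (a) is Theorem 1(a) in design D, with $\varepsilon/N$ in place of $\varepsilon$. For (b), we show that each $\hat H_m$ has order at most $1/(2\nu)$.

Let two helpers have free outputs $\pm(1+t)^{\nu-1}$ and no incoming edges. All other agents start at zero. Given $r$ with $|r(t)|\le(1+t)^{\nu-1}$, let agent $m$ assign the helpers the weights

$$w_\pm(t)=\tfrac12\big(1\pm r(t)(1+t)^{1-\nu}\big).$$

Then $\zeta_m=r-y_m$. So $y_m=\hat H_mr$ and $u_m=Qr$, where $Q=\mathcal K_m(I+H_m)^{-1}$. The budget gives

$$\|Qr\|_{L^2}\lesssim\sup_t|r(t)|(1+t)^{1-\nu}. \tag{13}$$

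With (12), this bounds $|\hat H_m|_{[0,t]}$ by a power of $t$.

The functions $\hat H_mr$ with $|r|\le1$ are uniformly Lipschitz on bounded intervals. Hence $|\hat H_m|_{[s,t]}$ is continuous in $t$ and vanishes at $t=s$. Cut $[a,2a+1]$ from left to right into intervals $\mathcal I_1,\dots,\mathcal I_n$ of gain exactly $1/8$, followed by at most one interval of smaller gain. Local boundedness of the kernel makes $n$ finite.

Choose $r_i$ supported on $\mathcal I_i$ with $|r_i|\le1$ and $\sup_{\mathcal I_i}|\hat H_mr_i|\ge1/16$. By (12),

$$\|Qr_i\|_{L^2}^2\gtrsim(1+|\mathcal I_i|)^{1-2\nu}.$$

Apply (13) to $\sum_i\pm r_i$, square, and average over the signs. The cross terms vanish. Jensen's inequality then gives, for $n\ge1$,

$$n\Big(1+\frac{1+a}n\Big)^{1-2\nu}\lesssim\sum_i\|Qr_i\|_{L^2}^2\lesssim(1+a)^{2-2\nu}.$$

If $n\le1+a$, this yields $n^{2\nu}\lesssim1+a$. Otherwise it yields $n\lesssim1$. Summing over $a=0,1,3,7,\dots$ splits $[0,t]$ into $O(t^{1/(2\nu)})$ intervals of gain at most $1/8$. Lemma 4 completes the proof. ∎

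The exponent $1/(2\nu)$ also governs undirected networks when each agent has its own budget and $N$ is unknown.

**Corollary 1.** Let the agents be strictly proper with a single output and satisfy (I) and (II). Require one protocol without exchange, the same for all agents and all $N$, to satisfy

$$\max_m\int_0^\infty|u_m|^2dt\le\varepsilon\max_{i,j}|x_{oi}(0)-x_{oj}(0)|^2.$$

Then the supremum of the attainable exponents is $1/(2\nu)$, on undirected as well as directed topologies.

*Proof:* Theorem 1(a) in design D attains every smaller exponent. Conversely, replace each helper in the last proof by $n$ copies, joined to agent $m$ by symmetric weights $w_\pm/n$. The closed loop reduces to three linear Volterra equations that depend continuously on $1/n$. On bounded intervals, $u_m\to Qr$ as $n\to\infty$. Thus (13) still holds, and the rest of the proof is unchanged. ∎

## VI. Examples

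**Example 1 (constrained masses).** Let each agent consist of two rigidly linked unit masses:

$$\dot q_1=v_1,\quad \dot q_2=v_2,\quad \dot v_1=u+f,\quad \dot v_2=-f,\quad 0=q_1-q_2,\quad y=q_1.$$

Here $\operatorname{rank}E=4$ and $\deg\det(sE-A)=2$. The agent is neither impulse-free nor Lyapunov stable, so the criteria of [1] do not apply. Its observable dynamics are $\ddot y=u/2$, and (I)–(III) hold with $\nu=2$. Every budget can be met without exchange. For $N\ge3$, the optimal exponent is $1/3$ on undirected topologies and $1/4$ on directed ones.

**Example 2 (oscillators).** Let $\ddot y+y=u$. Conditions (I) and (III) hold with $\nu=1$, while (II) fails. On undirected topologies with $N\ge5$, Theorem 3 gives $\beta^*=1$. On directed topologies with $N\ge4$, Theorem 4 shows that the problem has no solution, even with exchange.

## VII. Conclusions

Topology-independent energy budgets were studied for linear protocols and regular descriptor agents. With exchanged protocol outputs, Condition (I) is necessary and sufficient on undirected topologies. Conditions (I) and (II) are necessary and sufficient on directed topologies with $N\ge2\dim V$. Without exchange, for $N\ge3$ strictly proper single-output agents satisfying both conditions, the optimal exponents are $1/(2\nu-1)$ and $1/(2\nu)$.

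Some cases are not settled here. They include attainment of the critical exponent itself, and unequal Jordan blocks without exchange. On undirected topologies, a gap between $1/(2\nu)$ and $1/(2\nu-1)$ remains for repeated oscillatory modes, and for a total budget that is uniform in $N$ when $\nu\ge2$. The rate limits are not claimed for several outputs, for agents that are not strictly proper, or for nonlinear protocols.

## References

[1] J. Xi, C. Wang, X. Yang, and B. Yang, "Limited-budget output consensus for descriptor multiagent systems with energy constraints," arXiv:1909.08345, 2019.

[2] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] L. Cheng et al., "Reaching a consensus in networks of high-order integral agents under switching directed topology," arXiv:1304.3972, 2013.

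[4] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[5] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[7] J. H. Seo, H. Shim, and J. Back, "Consensus of high-order linear systems using dynamic output feedback compensator: Low gain approach," *Automatica*, vol. 45, 2009.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

[10] H. Zhang and X. Hu, "Consensus control for linear systems with optimal energy cost," arXiv:1612.00316, 2016.

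[11] F. Chen and J. Chen, "Minimum-energy distributed consensus control of multiagent systems: A network approximation approach," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[12] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

[13] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[14] L. Dai, *Singular Control Systems*. Springer, 1989.

[15] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: A graphical approach," *SIAM J. Control Optim.*, vol. 47, 2008.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
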